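# A Cube-Root Law for Color-Aware Substitutions against Public Order-Blind Watermark Hashes

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCTS attack of Wu and Chandrasekaran removes a green-list watermark by testing colors and substituting a constant fraction of the words. We ask how far its cost can fall as the context size $c$ grows. Our model is idealized: words are distinct, colors are independent, and color tests are exact. We consider every hash that aggregates random word labels without regard to order, as the minimum and the sum do. The attacker knows the hash but not the colors, and has unlimited computation.

Against every such hash with seed collision probability at most $1/c$, we evade the $z$-test with $\tilde O(c^{-1/3})$ edits and tests per word. We also construct such a hash against which $\tilde\Omega(c^{-1/3})$ edits plus tests per word are necessary, so the exponent is exact. If color tests are free, we place the optimal edit rate between $\tilde\Omega(c^{-2/5})$ and $\tilde O(c^{-1/3})$, and leave this gap open.

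## 1 Introduction

The watermark of Kirchenbauer et al. (2023) hashes the previous $c$ words to a seed, and the seed determines which next words are "green". A long context makes the green lists harder to learn, but one edit can then disturb many seeds. Kirchenbauer et al. (2024) address this by labeling each word and taking the smallest label in the context as the seed. If an $\varepsilon$ fraction of the words is edited blindly, this min hash retains about $1-3\varepsilon$ of its signal or more, whatever $c$ is (Appendix C).

Wu and Chandrasekaran (2024) showed that an attacker need not edit blindly. Their Self Color Testing-based Substitution (SCTS) prompts the watermarked model to compare the colors of two words, and replaces green words by red ones. They analyze $c=1$, where both edits and tests are linear in the text length. Their experiments with $c\le 8$ need edit rates of about $0.25$ to $0.35$.

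We study *how cheap such an attack can become for long contexts, if the designer aggregates the labels as well as possible*. The designer may choose any symmetric function of the labels whose seeds rarely collide. The attacker knows this function and the labels, and pays one unit for each edit and each color test.

Working in the idealized model of §3, with $\tilde O$ and $\tilde\Omega$ hiding powers of $\log c$, we prove the following.

1. **One attack works against all these hashes.** It costs $\tilde O(c^{-1/3})$ per word and needs two substitution candidates per word. It is not computationally efficient (§4).
2. **The exponent cannot be improved.** An explicit hash forces a cost of $\tilde\Omega(c^{-1/3})$ per word (§5).
3. **The loss of signal has a tight law.** For each edit rate $\varepsilon$ between about $c^{-1/2}$ and $c^{-1/3}$, the best hash retains a fraction $\tilde\Theta(1/(c\varepsilon^2))$ of the watermarked (seed, word) pairs.
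4. **The min hash is far from the best.** It falls to $2/(c+1)$ edits and $O(\log c/c)$ tests per word in expectation. This attack is efficient and does not need the labels (§3.2).

If the vocabulary is split into $M\le c$ random classes, each with its own aggregator, the first three results hold with $c/M$ in place of $c$.

## 2 Background and Related Work

### 2.1 Background: Text Watermarking

In a text of $T$ words, the detector scores positions $c+1,\dots,T$. There are $T_e=T-c$ of them. The *window* of position $t$ consists of positions $t-c,\dots,t-1$. If $N_G$ scored words are green and $\gamma$ is the green-list fraction, the detector computes

$$z=\frac{N_G-\gamma T_e}{\sqrt{\gamma(1-\gamma)T_e}}$$

and reports a watermark when $z$ exceeds a fixed threshold.

### 2.2 Attacks against Watermarks

**Strategy 1. Learning colors.** Besides SCTS, Jovanović et al. (2024) and Chen et al. (2024) infer colors from model outputs. Milis et al. (2026) study edits guided by a public detector.

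**Strategy 2. Covering windows.** An edit changes at most $c+1$ colors, so removal needs an edit rate of $\Omega(1/c)$ (see Kirchenbauer et al., 2023; Zhao et al., 2024). Liu (2026) and Yang (2026) choose edits to touch as many scored windows as possible. This succeeds when touching a window changes its seed, which the min hash is designed to prevent. Shen et al. (2025) count the edits needed to change a single min-hash window. Our use of vocabulary classes is borrowed from their work.

**Strategy 3. Generic attacks.** Zhang et al. (2024) remove watermarks by a mixing random walk, with no edit budget. Concentration of measure yields small adversarial perturbations of a single function value (Mahloujifar et al., 2019). Kapralov et al. (2024) attack locality-sensitive hashing with adaptive queries.

**What these approaches leave open.** We know of no earlier attack with a vanishing edit rate against all order-blind hashes with rare collisions. Nor do we know a lower bound for any hash in this class that exceeds $1/c$ by a power of $c$.

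**Tools from elsewhere.** Our proofs use the transport inequality of Marton (1986) and a standard martingale jump inequality (Lépingle, 1976; Bourgain, 1989). They also use a forward and backward martingale decomposition in the manner of Lyons and Zheng (1988). Our hash contains the sign sketches of Charikar (2002). The density $2/(c+1)$ of window minima is from Schleimer et al. (2003).

### 2.3 Threat Model

The attacker has:

1. The watermarked text, and $k\ge2$ substitution candidates for each word.
2. An exact *color test*. Given a context and two words, it answers `GR` (only the first is green), `RG` (only the second is green), or `S` (same color).
3. The map from contexts to seeds, and unlimited computation.

The *cost* of an attack is its number of edits plus its number of tests. SCTS does not assume item 3. That item strengthens our lower bound and is a hypothesis of our general attack.

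## 3 The Building Blocks

Write $w_{t,0}$ for the original word at position $t$, and $w_{t,1},\dots,w_{t,k}$ for its candidates. An edited text is a vector $u\in\{0,\dots,k\}^T$, and its edits are its nonzero entries.

Throughout, $c\ge16$, $1\le M\le c$ and $L=\ln c$. Constants $C,C_1,C_2$ depend only on $k$, $\gamma$ and the parameter $p$ below. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(T)}$ as $T\to\infty$, with everything else fixed.

**Assumption 1 (labels).** All words $w_{t,j}$ are distinct. Every word $w$ has a label $h(w)$, uniform in $[0,1]$, and a class $a(w)$, uniform in $[M]$. All labels and classes are independent.

**Definition 1 (order-blind hash).** An order-blind hash is a list of measurable symmetric functions $f_1,\dots,f_M:[0,1]^c\to\mathbb R$. The seed of a word $w$ in a context is $f_{a(w)}$ applied to the labels of the context. We write $s_t(u)$ for the seed at position $t$ of the text $u$. The usual left hash has $M=1$.

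**Definition 2 (collision probability).** For independent uniform $X,X'\in[0,1]^c$, put $\kappa=\max_a\Pr(f_a(X)=f_a(X'))$.

**Assumption 2 (colors).** Given the labels and classes, distinct (seed, word) pairs have independent colors. The original pairs $(s_t(0),w_{t,0})$ are green with probability $p$. All other pairs are green with probability $\gamma$, where $0<\gamma<p<1$.

This is the color model in which Wu and Chandrasekaran analyze SCTS. The next definition adapts their ratio of leaked $(c+1)$-grams.

**Definition 3 (leak ratio).** A scored position $t$ *leaks* if $u_t=0$ and $s_t(u)=s_t(0)$. The fraction of scored positions that leak is $r_o(u)$.

### 3.1 Theorems: The Cost of Removal

**Theorem 1 (attack).** *Under Assumptions 1 and 2 and the threat model of §2.3, consider any order-blind hash with collision probability $\kappa$.*

*(a) For every $\varepsilon\in(0,1]$, some attack makes at most $\varepsilon T$ edits and no tests, and w.h.p. achieves*

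$$r_o\le 2\kappa+\frac{CML^6}{c\,\varepsilon^2}.$$

*(b) Some attack has cost at most $C\big(\kappa+(M/c)^{1/3}L^2\big)T$ and w.h.p. achieves $z\le-\Omega(\sqrt T)$.*

**Theorem 2 (lower bound).** *Under the same assumptions, each statement below holds for an explicit order-blind hash with $\kappa\le1/c$. The hash depends on the budget in the statement.*

*(a) Let $0<\varepsilon\le (M/c)^{1/3}/(CL^3)$. W.h.p., every text with at most $\varepsilon T$ edits has*

$$r_o\ge\frac1C\min\Big\{1,\frac{M}{c\,\varepsilon^2L^3}\Big\}.$$

*(b) Every attack of cost at most $(M/c)^{1/3}T/(CL^3)$ leaves $z\ge\Omega(\sqrt T)$ w.h.p.*

*(c) W.h.p., every text with at most $(M/c)^{2/5}T/(CL^3)$ edits has $z\ge\Omega(\sqrt T)$. This covers attackers who know all colors.*

The proofs are in Appendices A and B.

> **Conclusion.** Among public order-blind hashes with $\kappa\le1/c$, the largest removal cost that a designer can force is $(M/c)^{1/3}$ per word, up to powers of $\log c$.

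Neither symmetry nor small $\kappa$ can be dropped. A constant seed is symmetric but has $\kappa=1$. A seed equal to the label of one fixed context position has $\kappa=0$ but is not symmetric. In both cases an edit changes at most two colors, so removal needs a constant edit rate for every $c$.

### 3.2 Why the Min Hash Falls Short

**Proposition 3.** *Take $M=1$ and $f_1=\min$, under Assumptions 1 and 2. Suppose the labels are hidden, and tests may use fresh probe words and contexts with repeated words. An efficient attack makes $1+2(T_e-1)/(c+1)$ edits and $O((T/c)\log c)$ tests in expectation. Its output has $N_G\sim\mathrm{Bin}(T_e,\gamma)$, as unwatermarked text does.*

The attack locates the window minima by binary search and replaces them (Appendix C). Its edit count is optimal up to a constant, since each edit changes at most $c+1$ colors.

## 4 Our Approach: Imitating a Full Rewrite

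Replacing every word would change nearly every seed. We aim for almost the same effect with few edits.

Applying concentration of measure to each window separately does not achieve this, because a word lies in $c$ windows that may call for different edits. Applying it to the entire seed sequence is also too expensive, because that sequence can have high entropy. We therefore fix the words in stages.

**Step 1. Forecast the seeds.** Suppose $r$ positions in every window are still undecided. The *forecast* of a seed is its distribution when those positions receive fresh labels. By symmetry, forecasts move slowly as the window slides. They can all be described to accuracy $\beta$ with $\tilde O(M/(\beta^2r))$ bits per position (Lemma 3).

**Step 2. Imitate.** Each stage decides half of the remaining positions, about an $r/c$ fraction of the text. We compute the description that would result from replacing all of them. We then reach that same description with far fewer edits (Lemma 1).

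**Step 3. Test colors.** When about $\varepsilon c$ positions per window remain, we replace all of them. At each one, a color test chooses between two candidates.

### 4.1 Analysis

Up to logarithms, one stage has edit rate

$$\sqrt{\frac rc\cdot\frac{M}{\beta^2r}}=\frac1\beta\sqrt{\frac Mc}.$$

The parameter $r$ cancels, so all $O(\log c)$ stages are equally cheap. The resulting leak ratio is about $\kappa+\beta^2$, which gives Theorem 1(a).

Step 3 lowers the green fraction by $\Omega(\varepsilon)$. For small $\kappa$, this outweighs the leak once $\varepsilon\gtrsim M/(c\varepsilon^2)$. Solving for $\varepsilon$ gives the cube root.

## 5 A Hash That Meets the Bound

Fix a prime $m$ and let $d=\lceil\log_2c\rceil$. Decode the label of each word $w$ into the following independent variables:

- standard Gaussians $\xi_{a,v,l}(w)$, for $a\in[M]$, $v\in\mathbb F_m$ and $l\in[d]$;
- two uniform vectors $A(w),B(w)\in\mathbb F_m^2$.

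With all sums taken over the words of the context, define

$$\mathrm{sig}_{a,v}=\Big(\operatorname{sign}\sum_w\xi_{a,v,l}(w)\Big)_{l\le d},\qquad \sigma=\Big\langle\sum_wA(w),\sum_wB(w)\Big\rangle,\qquad f_a=(\sigma,\mathrm{sig}_{a,\sigma}).$$

This hash is order-blind. Given their selectors $\sigma$, two independent contexts have independent uniform signatures. Hence $\kappa\le2^{-d}\le1/c$.

The signatures are hard to change together: if $Mm\gtrsim c\varepsilon^2$, then at edit rate $\varepsilon$ most windows keep half of them. The selector is easy to change, but it returns to its original value at a fraction $\Omega(1/m)$ of the positions. Preventing these returns takes an edit rate of about $1/m$. The two requirements balance at $m\approx(c/M)^{1/3}$.

## 6 Discussion and Open Questions

### 6.1 Limitations

The results concern substitutions and the one-sided $z$-test. The model excludes repeated words, noisy tests, and semantic hashes that give synonyms related labels. It also excludes self hashes whose aggregator depends arbitrarily on the scored word.

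Because of the logarithms and constants, Theorems 1 and 2 identify exponents and give no useful numbers for $c\le8$. We report no experiments.

### 6.2 Open Questions

**What if color tests are free?** Theorems 1(b) and 2(c) put the exponent between $1/3$ and $2/5$. We have not determined it.

**Can the general attack be efficient?** Lemma 1 uses couplings on exponentially large sets.

**Does hiding the labels help?** It does little for the min hash. It may help the hash of §5.

### 6.3 Harms

Proposition 3 could assist watermark removal. It also warns designers that robustness to blind edits can overstate the required edit budget by a factor of order $c$.

## 7 Conclusions

In our model, every public order-blind left hash with $\kappa\le1/c$ can be defeated with $\tilde O(c^{-1/3})$ edits and tests per word. An explicit hash shows that this exponent is optimal. A designer who wants a removal cost independent of $c$ must leave this class.

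## Appendix A: Proof of Theorem 1

Entropies are measured in nats. We first reduce the number of seed values.

The collision probability of $\lfloor2^lf_a\rfloor$ decreases to that of $f_a$ as $l\to\infty$. Choose $l$ so that it is at most $\kappa+1/(2c)$. Sending the integers to $2c$ independent uniform buckets adds at most $1/(2c)$ on average. So there are symmetric functions $g_a:[0,1]^c\to[2c]$, each a function of $f_a$, with collision probability at most $\kappa+1/c$.

### A.1 Imitation

**Lemma 1.** *Let $Z,Z'$ be independent and uniform on $[0,1]^q$, and let $W$ be a measurable function with finitely many values. From $Z,Z'$ and private coins one can produce a uniform $Y\in[0,1]^q$ such that $Y_i\in\{Z_i,Z_i'\}$ for all $i$, $W(Y)=W(Z')$, and*

$$\mathbb E\,\#\{i:Y_i\ne Z_i\}\le\sqrt{2q\,H(W(Z'))}.$$

*Proof.* We use the following case of Marton's inequality. For nonempty $F\subseteq\{0,1\}^q$, the uniform laws on $F$ and on $\{0,1\}^q$ have a coupling with expected Hamming distance at most $\sqrt{(q/2)\ln(2^q/|F|)}$.

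Condition on the unordered pairs $\{Z_i,Z_i'\}$, and identify the choices of one element per pair with $\{0,1\}^q$. Then $Z'$ is uniform on this cube and $Z$ is its antipode.

Condition also on $W(Z')$. Now $Z'$ is uniform on a fiber $F$ of $W$, and $Z$ is uniform on the antipodal set, which has the same size. Couple each of these two laws to the uniform law on the cube, and glue the couplings. The expected distance is at most $\sqrt{2q\ln(2^q/|F|)}$.

Draw $Y$ from the glued coupling, given $Z$. Then $Y\in F$, and $Y$ has the same conditional law as $Z'$. Finally, $\mathbb E\ln(2^q/|F|)$ is the entropy of $W(Z')$ given the pairs, which is at most $H(W(Z'))$. Jensen's inequality completes the proof. ∎

### A.2 Forecasts Have Short Descriptions

For a real sequence $v$, let $\nu_\beta(v)$ be the largest number of pairs $t_1<t_1'\le t_2<t_2'\le\cdots$ with $|v_{t_i'}-v_{t_i}|\ge\beta$ for each $i$.

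**Lemma 2 (standard).** *A square-integrable martingale $S_0,\dots,S_n$ satisfies $\mathbb E\,\nu_\beta(S)\le4\,\mathbb E(S_n-S_0)^2/\beta^2$.*

*Proof.* Starting at time $0$, stop whenever $S$ has moved by at least $\beta/2$ since the previous stop. Each interval $(t_i,t_i']$ contains a stop, since otherwise both endpoint values would be less than $\beta/2$ from the same value. By orthogonality of martingale increments, $(\beta/2)^2$ times the expected number of stops is at most $\mathbb E(S_n-S_0)^2$. ∎

Consider a block of $n=c^2$ positions. Let $R\subset[n]$ be a union of $r$ residue classes modulo $c$. For $x\in[0,1]^{[n]\setminus R}$ and $c<t\le n$, the *forecast* $\pi_{a,t}(\cdot\mid x)$ is the law of $g_a(x_{t-c},\dots,x_{t-1})$ when the coordinates in $R$ are filled with independent uniform labels.

**Lemma 3.** *Let $1\le r<c$ and $1/c\le\beta\le1$. There is a finite-valued function $W$ with the following two properties.*

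*(i) If $W(x)=W(x')$, then $\big|\sqrt{\pi_{a,t}(s\mid x)}-\sqrt{\pi_{a,t}(s\mid x')}\big|\le4\beta$ for all $a,t,s$.*

*(ii) For uniform $Z$, we have $H(W(Z))\le C_1MnL^2/(\beta^2r)$, where $C_1\ge1$ is an absolute constant.*

*Proof.* **The description.** For each $a$ and $s$, scan the sequence $v_t=\sqrt{\pi_{a,t}(s\mid x)}$. Record $(a,s,t,\lfloor v_t/\beta\rfloor)$ at $t=c+1$, and again whenever $v_t$ has moved by at least $\beta$ since the last record. Let $W(x)$ be the list of all records. It determines every $v_t$ to within $2\beta$, which proves (i).

**One label carries little information.** Let $U_1,\dots,U_c$ be independent and uniform, and let $G=g_a(U)$. Put $I_j=I(G;U_j\mid U_1,\dots,U_{j-1})$. Independence and symmetry give

$$I_j=I(G,U_1,\dots,U_{j-1};\,U_c),$$

so $I_j$ is nondecreasing in $j$. Since $\sum_jI_j\le\ln(2c)$, we obtain

$$I_{c-r}\le\frac{\ln(2c)}{r+1}.\tag{1}$$

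**Two martingales.** Take $x=Z$. From window $t$ to window $t+1$, position $t-c$ leaves and position $t$ enters. These positions have the same residue. If they lie in $R$, symmetry gives $v_{t+1}=v_t$, and we set $D_t=D_t'=0$.

Otherwise the two windows share $c-r-1$ known labels. By symmetry, $v_t=\varphi(Z_{t-c})$ and $v_{t+1}=\varphi(Z_t)$ for one function $\varphi$ determined by the shared labels. Set

$$D_t=\varphi(Z_t)-\int_0^1\varphi,\qquad D_t'=\varphi(Z_{t-c})-\int_0^1\varphi.$$

In both cases $v_{t+1}-v_t=D_t-D_t'$, and $D_t$ and $D_t'$ have the same law. The $D_t$ are martingale differences when the labels are revealed from left to right. The $D_t'$ are martingale differences when the labels are revealed from right to left.

**Counting records.** For $t\notin R$, let $\bar\pi$ be the law of $g_a$ given only the shared labels. A conditional mean minimizes mean squared error, and $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$. Therefore

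$$\sum_s\mathbb E D_t^2\le\mathbb E\big\|\sqrt{\pi_{a,t+1}}-\sqrt{\bar\pi}\big\|_2^2\le\mathbb E\,\mathrm{KL}(\pi_{a,t+1}\|\bar\pi)=I_{c-r}.$$

A move of size $\beta$ in $v$ forces a move of size $\beta/2$ in one of the two martingales over the same interval. Lemma 2 and (1) now give, for each $a$,

$$\sum_s\mathbb E\,\nu_\beta(v)\le\frac{32n\ln(2c)}{\beta^2r}.$$

There are also $2Mc\le2Mn/(\beta^2r)$ initial records. So the expected number of records is $O(MnL/(\beta^2r))$. Each record has at most $4c^5$ possible values. Encoding the list with an end marker proves (ii). ∎

### A.3 Attacking One Block

Set

$$\beta=\frac{8L^2}{\varepsilon}\sqrt{\frac{2C_1M}{c}}.$$

If $\beta>1$, part (a) is trivial for large $C$. So assume $\beta\le1$. Then $\varepsilon c\ge4$, and $\beta\ge1/c$ because $\varepsilon\le1$.

Let $r_j=\lceil c/2^j\rceil$ and $R_j=\{i\in[n]:(i\bmod c)<r_j\}$. Let $J$ be the first index with $r_J\le\varepsilon c/2$. Then $J\le2L$ and $r_J>\varepsilon c/4$. Stage $j$ decides the positions in $Q_j=R_{j-1}\setminus R_j$, and $|Q_j|\le r_jn/c$.

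Write $\pi^j$ for the forecasts associated with $R_j$. For $j\ge1$, let $W_j$ be their description from Lemma 3. Put $X_i=h(w_{i,0})$ and $X_i'=h(w_{i,1})$.

**The stages.** We construct the output labels $Y$. After stage $j$, the vector $Y$ will be uniform on the coordinates outside $R_j$. It will depend only on the *history*, meaning the labels outside $R_j$ and the coins used so far.

At stage $j$, let $Y^\circ$ extend the current $Y$ by $X'$ on $Q_j$. Conditionally on the previous history, apply Lemma 1 to $X$ and $X'$ on $Q_j$, with the function $W_j$. This extends $Y$ so that it remains uniform and $W_j(Y)=W_j(Y^\circ)$.

**Number of edits.** The vector $Y^\circ$ is uniform, and conditioning does not increase entropy on average. By Jensen's inequality, the expected number of edits at stage $j$ is at most

$$\sqrt{2\cdot\frac{r_jn}{c}\cdot\frac{C_1MnL^2}{\beta^2r_j}}=\frac{\varepsilon n}{8L}.$$

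All stages together make at most $\varepsilon n/4$ edits in expectation.

**Collisions.** The stages do not use the classes, so we may fix $a_t=a(w_{t,0})$. Define

$$\rho_j^2=\frac1{n-c}\sum_{t>c}\mathbb E\sum_s\pi^j_{a_t,t}(s\mid X)\,\pi^j_{a_t,t}(s\mid Y).$$

Nothing is known at stage $0$, so $\rho_0^2\le\kappa+1/c$.

Choose $t$ uniformly and then choose $s$ from $\pi^j_{a_t,t}(\cdot\mid X)$. On this enlarged probability space, $\rho_j$ is the $L^2$ norm of $\sqrt{\pi^j_{a_t,t}(s\mid Y)}$. By Lemma 3(i), replacing $Y$ with $Y^\circ$ changes this norm by at most $4\beta$.

After that replacement, the norm equals $\rho_{j-1}$. Indeed, given the previous history, $X$ and $Y^\circ$ are independent and uniform on $Q_j$, and averaging each forecast over $Q_j$ turns $\pi^j$ into $\pi^{j-1}$. Thus $\rho_j\le\rho_{j-1}+4\beta$, and

$$\rho_J^2\le\delta:=2\kappa+\frac2c+128L^2\beta^2=2\kappa+O\Big(\frac{ML^6}{c\varepsilon^2}\Big).\tag{2}$$

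**The remaining positions.** For part (a), use candidate 1 throughout $R_J$.

For part (b), go through $R_J$ from left to right. At positions $i\le c$, use candidate 1. At each later position, test candidates 1 and 2 in the current context. Use candidate 2 if the answer is `GR`, and candidate 1 otherwise. The chosen word is green with probability $\gamma^2$.

Given all labels, classes, coins and earlier choices, each test examines two fresh Bernoulli($\gamma$) colors. These choices are therefore independent of the labels, classes and coins. In both variants, $X$ and $Y$ on $R_J$ are then independent uniform vectors, independent of the history.

A leak at $t$ implies that $g_{a_t}$ agrees on the original and edited windows. By (2), the expected number of leaks after the first $c$ positions is at most $(n-c)\delta$. The block uses at most $3\varepsilon n/4$ edits in expectation, and at most $\varepsilon n/2$ tests.

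### A.4 The Whole Text

Attack consecutive blocks independently, and leave the final incomplete block unchanged. The edit counts of the blocks are bounded and i.i.d. So are their leak counts and green counts beyond the first $c$ positions.

By Hoeffding's inequality, there are at most $\varepsilon T$ edits w.h.p. Otherwise, output the original text. Likewise $r_o\le\delta+2/c$ w.h.p., which proves (a).

For (b), take $\varepsilon=K(\kappa+(M/c)^{1/3}L^2)$ for a large constant $K$. If $\varepsilon>1$, apply the two-candidate test at every scored position. This costs at most $2T$ and gives green rate $\gamma^2$.

Otherwise $\beta\le1$, and we use the block attack. Words outside $R_J$ are never tested. Each is green with probability $p$ if it leaks, and $\gamma$ if it does not. Even if the first $c$ words of a block are counted as green, its expected green count minus $\gamma n$ is at most

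$$c+(n-c)\Big(\delta-\frac{\gamma(1-\gamma)\varepsilon}{4}\Big).$$

Here $c\le2(n-c)/c$, and (2) gives $\delta+2/c=O(\varepsilon/K)$. So the expression is negative for large $K$. Hoeffding's inequality gives $z\le-\Omega(\sqrt T)$ w.h.p., at cost at most $2\varepsilon T$. ∎

## Appendix B: Proof of Theorem 2

We choose a large constant $C_2$ first, and then a larger constant $K$. Suppose

$$0<\varepsilon\le\varepsilon_K:=\frac{(M/c)^{1/3}}{KL^3}.$$

By Bertrand's postulate, there is a prime $m$ with

$$\frac{C_2c\varepsilon^2L^3}{M}\le m\le2+\frac{2C_2c\varepsilon^2L^3}{M}.\tag{3}$$

Use the hash of §5 with this $m$. Note that $d\le2L$.

### B.1 Most Signatures Survive

Put $\ell=8\varepsilon c$. Call a window *stable* if every pattern of at most $\ell$ edits in it preserves at least half of its $Mm$ signatures.

**Lemma 4.** *Each window is stable with probability at least $7/8$.*

*Proof.* If $\ell<1$, there is nothing to prove. Otherwise put $\theta=\sqrt c/(64d)$.

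Call a signature *narrow* if one of its $d$ original sums has absolute value at most $\theta$. Each sum is $N(0,c)$, so this has probability at most $d\theta/\sqrt c=1/64$. By Markov's inequality, the probability that at least $Mm/4$ signatures are narrow is at most $1/16$.

Fix an edit pattern. Call a signature *pushed* if one of its sums changes by at least $\theta$ in absolute value. The changes are independent centered Gaussians of variance at most $2\ell$. So signatures are pushed independently, each with probability at most $de^{-\lambda}$, where

$$\lambda=\frac{\theta^2}{4\ell}=\frac1{2^{17}d^2\varepsilon}.$$

For large $K$ we have $\lambda\ge2\ln(16d)$. The probability that at least $Mm/4$ signatures are pushed is then at most

$$2^{Mm}(de^{-\lambda})^{Mm/4}\le e^{-\lambda Mm/8}.$$

By (3), for large $C_2$,

$$\lambda Mm/8\ge2^{-25}C_2\,\ell L\ge\ell\,(\ln(1+kc)+3).$$

There are at most $(1+kc)^\ell$ patterns. The probability that any of them pushes $Mm/4$ signatures is thus at most $e^{-3}<1/16$. A signature that is neither narrow nor pushed is preserved. ∎

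### B.2 The Selector Returns

**Lemma 5.** *Let $A,B$ be independent and uniform in $\mathbb F_m^2$. For all fixed $A_0,B_0\in\mathbb F_m^2$ and $v\in\mathbb F_m$,*

$$\Pr\big(\langle A,B\rangle=\langle A+A_0,B+B_0\rangle=v\big)\ge\frac1{2m^2}.$$

*Proof.* Suppose $A_0\ne0$. For each of the $m^2-m$ vectors $A$ outside the span of $A_0$, the vectors $A$ and $A+A_0$ are linearly independent. The two equations then have exactly one solution $B$. The case $B_0\ne0$ is symmetric. If $A_0=B_0=0$, every nonzero $A$ gives $m$ solutions.

In all cases, at least $m^2-m\ge m^2/2$ of the $m^4$ pairs work. ∎

### B.3 Leaks: Part (a)

Stability depends only on the Gaussians, and it is independent across disjoint windows. Apply Hoeffding's inequality within each residue class modulo $c$. W.h.p., at least $3T/4$ windows are stable. Fix Gaussians for which this holds.

Fix a text $u$ with at most $\varepsilon T$ edits. Each edit lies in at most $c$ windows, so at most $T/8$ windows contain more than $\ell$ edits. Also, at most $T/8$ positions are edited. Hence at least $T/2$ scored positions are unedited and keep at least half of their signatures. Call these positions *good*. They are determined by $u$ and the Gaussians.

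Let $t$ be good. Condition on the vectors $A(w),B(w)$ at positions up to $t-2$, and on the classes at positions up to $t-1$. This determines all earlier leaks.

Condition also on the difference between the vectors of the chosen and original words at position $t-1$. That difference is independent of the original word's vectors. The original window sums are therefore still uniform, and the edited sums differ from them by a fixed shift. The class of $w_{t,0}$ is still uniform and independent.

Position $t$ leaks if, for some preserved signature $(a,v)$, its class is $a$ and both selectors equal $v$. These events are disjoint for distinct $(a,v)$. By Lemma 5, the conditional probability of a leak is at least

$$\frac{Mm}{2}\cdot\frac1M\cdot\frac1{2m^2}=\frac1{4m}.$$

So the number of leaks stochastically dominates $\mathrm{Bin}(\lceil T/2\rceil,1/(4m))$. By the Chernoff bound, it is below $T/(16m)$ with probability at most $e^{-T/(64m)}$.

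The number of texts with at most $\varepsilon T$ edits is at most $e^{\eta T}$, where $\eta=\varepsilon\ln(ek/\varepsilon)$. Put $\Lambda=\ln(ekK)+4$. Since $\eta$ increases with $\varepsilon$, we have $\eta\le\varepsilon_K\Lambda L$. If $K^2\ge C_2$, then (3) gives $m\le4(c/M)^{1/3}$. Hence

$$m\varepsilon\le4/K,\qquad m\eta\le4\Lambda/K.\tag{4}$$

For large $K$, this gives $\eta\le1/(128m)$. By a union bound, w.h.p.

$$\text{every text with at most }\varepsilon T\text{ edits has at least }T/(16m)\text{ leaks}.\tag{5}$$

Together with (3), this proves (a).

### B.4 Limited Tests: Part (b)

Take $\varepsilon=\varepsilon_K$ and an attack of cost at most $\varepsilon T$. Let each test reveal both colors, which can only help the attacker.

Condition on labels and classes satisfying (5), on the attacker's coins, and on the test transcript. The output is now fixed, and the untested colors retain their independent prior laws. At most $2\varepsilon T$ of the scored colors have been tested. The conditional mean of $N_G$ is therefore at least

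$$\gamma T_e+\frac{(p-\gamma)T}{16m}-2\varepsilon T\ge\gamma T_e+\varepsilon T,$$

where the inequality follows from (4) for large $K$. Hoeffding's inequality proves (b).

### B.5 Unlimited Tests: Part (c)

Take $\varepsilon=(M/c)^{2/5}/(KL^3)\le\varepsilon_K$. Now (3) gives $m\le4(c/M)^{1/5}$, and $\eta\le\varepsilon\Lambda L$. Hence $m^2\eta\le16\Lambda/K$. Put $\tau=(p-\gamma)/(32m)$. For large $K$ we have $\eta\le\tau^2$.

Condition on labels and classes satisfying (5). For each fixed text within the budget, $N_G$ is a sum of $T_e$ independent bits with mean at least $\gamma T_e+2\tau T$. By Hoeffding's inequality, it is below $\gamma T_e+\tau T$ with probability at most $e^{-2\tau^2T}$. A union bound over at most $e^{\eta T}$ texts proves (c). ∎

## Appendix C: The Min Hash

**Blind edits.** Fix at most $\varepsilon T$ edits independently of the labels. A window containing $j$ edits keeps its minimum exactly when the least of the $c+j$ old and new labels belongs to an unedited word. This has probability $(c-j)/(c+j)\ge1-2j/c$. Summing over windows and discarding edited positions leaves at least $T_e-3\varepsilon T$ leaks in expectation.

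**Proof of Proposition 3.** Let $I,I'$ be disjoint nonempty sets of words with $|I|+|I'|\le c$. We first show how to decide which set contains the smaller minimum label.

Pad each of $I$, $I'$ and $I\cup I'$ to length $c$ by repeating its own words. Test a fresh pair of probe words in the contexts $I$ and $I'$, and repeat until the two answers differ. The seeds are distinct, so each round succeeds with probability at least $2\gamma(1-\gamma)$. Then test the last pair in the context $I\cup I'$. Its answer matches that of the set with the smaller minimum. This comparison is always correct and uses $O(1)$ tests in expectation.

Repeated halving finds the minimizer of a window in $O(\log c)$ comparisons. That word remains the minimizer until it leaves the window or a smaller label enters. At most $c-1$ words enter before it leaves. Comparing it with prefixes of those words locates the next change by binary search. So each minimizer costs $O(\log c)$ tests in expectation.

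The minimizer changes between consecutive windows exactly when the least of their $c+1$ labels lies at either end. This has probability $2/(c+1)$, and a former minimizer never returns. The expected number of minimizers is therefore $1+2(T_e-1)/(c+1)$.

Replace every minimizer by its first candidate. Each window loses its minimum label, so no position leaks. Only the colors of probe words were tested. The scored colors are thus independent Bernoulli($\gamma$) variables. ∎
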